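\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\TAS}{\texttt{test\&set()}}
\newcommand{\compete}{\texttt{compete()}}
\newcommand{\climb}{\texttt{climb()}}
\newcommand{\pick}{\texttt{choose()}}
\newcommand{\duel}{\texttt{duel}}
\newcommand{\look}{\texttt{look}}
\newcommand{\win}{\texttt{win}}
\newcommand{\lose}{\texttt{lose}}
\newcommand{\cont}{\texttt{continue}}
\newcommand{\true}{\texttt{true}}
\newcommand{\false}{\texttt{false}}
\newcommand{\up}{\texttt{up}}
\newcommand{\down}{\texttt{down}}
\newcommand{\und}{\texttt{?}}
\newcommand{\kw}[1]{\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

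\title{Test-and-Set Within Three Registers of Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many atomic multi-writer registers are needed to implement a one-shot test-and-set object for $n$ asynchronous processes with distinct identifiers.
The best deterministic obstruction-free implementation so far, due to Giakkoupis, Helmi, Higham and Woelfel, uses about $10.26\log n$ registers, where logarithms are to base 2.
We give one that uses $\ceil{\log n}+4$ registers.
As in their algorithm, the registers have $O(\log n)$ bits and the solo step complexity is $O(\log n)$.
Since $\ceil{\log n}+1$ registers are necessary, this determines the space complexity up to three registers.
For every $0<\varepsilon\le 1$ we also obtain solo step complexity $O(1/\varepsilon)$ with $(1+\varepsilon)\log n+5$ registers.
The recent algorithm of Alistarh and Ellen, which has constant solo step complexity, uses infinitely many.

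Replacing one local choice by a coin flip makes our algorithm randomized wait-free against the strong adaptive adversary.
It still uses $\ceil{\log n}+4$ registers, and each process takes $O(k\log^2 n)$ expected steps if at most $k$ processes participate.
Earlier wait-free algorithms for this adversary are faster, but use $\Omega(n)$ registers.
\end{abstract}

\section{Introduction}

A \emph{test-and-set} (\emph{TAS}) object selects one of the processes that access it.
The first \TAS{} operation applied to the object returns 0, and all later ones return 1.
Even for two processes, atomic registers do not allow a deterministic wait-free implementation~\cite{Her91}.
Implementations from registers therefore either use randomization or settle for a weaker progress condition.
The usual one is \emph{obstruction-freedom}~\cite{HLM03}, which requires a process to finish only if it runs alone for long enough.
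The number of steps this may take, starting from the worst reachable configuration, is the \emph{solo step complexity}.

The number of registers needed for $n$ processes is well understood if processes may wait for each other.
Styer and Peterson~\cite{SP89} showed in 1989 that $\ceil{\log n}+1$ registers are necessary and sufficient for deadlock-free leader election, a problem closely related to TAS.
In their algorithm, however, one slow process can block the others.
Giakkoupis and Woelfel~\cite{GW12} proved a logarithmic lower bound for algorithms that do not wait.
Giakkoupis, Helmi, Higham and Woelfel gave obstruction-free algorithms with $O(\sqrt n)$ registers~\cite{GHHW13} and then with $O(\log n)$ registers~\cite{GHHW15,GHHW16}.
The main theorem of~\cite{GHHW16}, in its precise form, gives $6\lfloor\log_{3/2}n\rfloor+7\approx 10.26\log n$ registers of $O(\log n)$ bits and solo step complexity $\Theta(\log n)$.
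To our knowledge, that is still the best space bound.
The time bound was improved recently by Alistarh and Ellen~\cite{AE26}, who achieved constant solo step complexity.
Their algorithm uses an infinite sequence of registers, and two processes can be scheduled so that they move along it forever.

We show that avoiding waiting costs only a constant number of registers.
Our main result is the following trade-off.

\begin{theorem}\label{thm:main}
For all integers $n\ge 2$ and $1\le L\le\ceil{\log n}$, there is a deterministic obstruction-free implementation of an $n$-process TAS object from $\ceil{\log n}+7L-3$ registers of $O(\log n)$ bits, whose solo step complexity is $O\big((\log n)/L\big)$.
\end{theorem}

The choices $L=1$ and $L=\ceil{(\varepsilon\log n)/7}$ give the two cases of most interest.

\begin{corollary}\label{cor:main}
For $n\ge2$, there are deterministic obstruction-free TAS implementations from
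\begin{enumerate}[(a)]
\item $\ceil{\log n}+4$ registers, with solo step complexity $O(\log n)$; and
\item at most $(1+\varepsilon)\log n+5$ registers, with solo step complexity $O(1/\varepsilon)$, for any $0<\varepsilon\le1$.
\end{enumerate}
In both cases the registers have $O(\log n)$ bits.
\end{corollary}

For constant solo step complexity this register size is asymptotically optimal, by a lower bound of Alistarh, Ellen and Fedorov~\cite{AEF25}.

Randomized wait-free TAS can be implemented from $O(\log n)$ registers if the adversary is oblivious, that is, if the schedule is fixed in advance~\cite{GHHW16}.
The \emph{strong adaptive adversary} chooses each step knowing all earlier coin flips.
The wait-free algorithms for this adversary that we are aware of use $\Omega(n)$ registers~\cite{AGTV92,AAGGG10,GW19}; see~\cite[Table~1]{GW19}.
Our algorithm can livelock only inside a two-process subroutine, and randomizing that subroutine reduces the space bound exponentially.

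\begin{theorem}\label{thm:random}
For all integers $n\ge2$ and $1\le L\le\ceil{\log n}$, there is an $n$-process TAS implementation from $\ceil{\log n}+7L-3$ registers of $O(\log n)$ bits that is randomized wait-free against the strong adaptive adversary.
If the adversary lets at most $k$ processes participate, then each of them takes $O\big((k+L)\cdot((\log n)/L)^2\big)$ steps in expectation.
\end{theorem}

Thus $\ceil{\log n}+4$ registers give $O(k\log^2 n)$ expected steps, and $8\ceil{\log n}-3$ registers give $O(k+\log n)$ expected steps.
The gain is in space only.
With $\Theta(n)$ registers, $O(\log k)$ expected steps are possible against the same adversary~\cite{GW19}.

For $L=1$, both theorems are within three registers of the following lower bound.

\begin{theorem}\label{thm:lower}
Every obstruction-free or randomized wait-free TAS implementation for $n\ge2$ processes uses at least $\ceil{\log n}+1$ registers, whatever their size.
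\end{theorem}

This is the bound of Styer and Peterson for different progress conditions, and we do not regard it as new.
It is quoted in~\cite{GHHW16} as $\ceil{\log n}-1$ for obstruction-free algorithms.
Since the additive term matters here, we include a proof, which applies an exact count to the covering construction of~\cite{GW12}.

As in~\cite{GHHW16}, the algorithms are built from \emph{sifters}, which are objects that eliminate some, but not all, of the processes that access them.
The sifter of~\cite{GHHW16} uses a 6-component snapshot object and lets at most $\floor{(2k+1)/3}$ of $k$ processes through.
Ours matches this with four registers, and every further register roughly halves the fraction that gets through.

\begin{theorem}\label{thm:sifter}
For every integer $b\ge1$, there is a deterministic obstruction-free implementation of a $\big(1+\big\lfloor\frac{2(k-1)}{2^b+1}\big\rfloor\big)$-sifter from $b+3$ registers of $3\log n+\log b+O(1)$ bits, whose solo step complexity is $O(b)$.
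\end{theorem}

The sifter uses several earlier ideas.
Its skeleton comes from Styer and Peterson's algorithm~\cite{SP89}: there is a turn register and an array of levels, from which displaced processes erase their identifiers.
Its two-process subroutine is a variant of the protocol of Tromp and Vit\'anyi~\cite{TV02}.
From the \texttt{knockout} method of~\cite{GHHW16} we take the device of tagging writes and letting a process lose once its tag is out of date.
What is new is a way to replace waiting by a hand-over to one named process, together with an amortized analysis.
The analysis shows that all hand-overs, at all levels, can share the same two registers, even though they corrupt each other.

We do not know whether $\log n+O(1)$ registers allow solo step complexity $o(\log n)$, or whether $O(\log n)$ registers allow polylogarithmic expected step complexity against the strong adaptive adversary.

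Section~\ref{sec:model} describes the model.
Section~\ref{sec:tas} derives Theorem~\ref{thm:main} from the sifter, which is constructed in Section~\ref{sec:sifter}.
Theorems~\ref{thm:random} and~\ref{thm:lower} are proved in Sections~\ref{sec:random} and~\ref{sec:lower}.

\section{Model and Preliminaries}\label{sec:model}

There are $n$ asynchronous processes with identifiers $1,\dots,n$.
They share atomic registers, each of which can be read and written by every process.
A \emph{step} is one read or write, together with the local computation and coin flips that follow it.
An \emph{execution} is a sequence of steps that starts in the initial configuration.
A process \emph{participates} in an execution if it takes a step, and a finite execution is \emph{complete} if every participant has returned.
A process \emph{covers} a register if its next step is a write to that register.
It runs \emph{solo} while no other process takes steps.

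A deterministic algorithm is \emph{obstruction-free} if every process returns when it runs solo from any reachable configuration.
Its \emph{solo step complexity} is the maximum number of steps in such a run.
A \emph{strong adaptive adversary} selects the process that takes the next step as a function of the execution so far, including all coin flips in it.
A randomized algorithm is \emph{randomized wait-free} against a class of adversaries if, for each adversary in the class and from each reachable configuration, every process takes finitely many steps in expectation.
Under either progress condition, every finite execution can be extended to a complete one with the same participants, by running them solo one after another.

All objects in this paper are one-shot, so there is no reset operation.
A TAS implementation must be \emph{linearizable}~\cite{HW90}: calls must appear to take effect atomically between their invocation and their response.
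In \emph{weak leader election}, every participant returns \win{} or \lose{}.
At most one process may win, and in a complete execution with at least one participant some process must win.
A TAS object solves weak leader election if 0 is read as \win{}.
An \emph{$f(k)$-sifter} has one operation, \compete{}, which each process may call once and which returns \win{} or \lose{}.
If $k\ge1$ processes call it, then at most $f(k)$ of them win, and not all of them lose.

A weak leader election protocol can be turned into a TAS object by adding one register as a doorway~\cite{AAGGG10,GHW10}.
Our protocols already contain a register that can serve this purpose.

\begin{lemma}\label{lem:door}
Consider an obstruction-free or randomized wait-free weak leader election protocol with a register $X$ that is initially $\bot$.
Suppose that the first step of each process is a write to $X$, and that $\bot$ is never written to $X$.
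Then TAS can be implemented from the same registers, with one additional step per call.
\end{lemma}

\begin{proof}
A \TAS{} call reads $X$ and returns 1 if $X\ne\bot$.
Otherwise it runs the protocol, and returns 0 if it wins and 1 if it loses.
Prefixes of linearizable executions are linearizable, so it suffices to consider a nonempty complete execution.
Exactly one call returns 0 in it.
That call read $\bot$, so it was invoked before the first write to $X$.
Every call responds after that write, because it either reads a value other than $\bot$ or writes to $X$ itself.
Linearize the winning call at the first write to $X$, and every other call at its response.
\end{proof}

\section{Deterministic Test-and-Set from Sifters}\label{sec:tas}

In this section we prove Theorem~\ref{thm:main}, assuming the sifter of Theorem~\ref{thm:sifter}.
The first step of that sifter is a write to a register $X$ as required by Lemma~\ref{lem:door}, so it is enough to solve weak leader election.

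For $b=\ceil{\log n}+1$ we have $2(n-1)<2^b+1$, and the sifter has at most one winner.
This already proves the case $L=1$.
For larger $L$ we use a chain of $L$ smaller sifters, and place a \emph{gate} between consecutive ones.
The gate, shown in Figure~\ref{fig:gate}, allows a process that runs solo to leave the chain.
It consists of a splitter~\cite{Lam87,MA95} followed by a write-then-read handshake, and is a variant of one level of the algorithm of Alistarh and Ellen~\cite{AE26}.

\begin{figure}[ht]
\hrule\smallskip
\textbf{Shared registers:} $P$, initially $\bot$; single bits $Y$ and $Z$, initially 0.
\begin{tabbing}
G88\quad\=\qquad\=\kill
G1\> $P$.write$(p)$\\
G2\> \kw{if} $Y$.read$()=1$ \kw{then return} \lose\\
G3\> $Y$.write$(1)$\\
G4\> \kw{if} $P$.read$()=p$ \kw{then}\\
G5\>\> $Z$.write$(1)$\\
G6\>\> \kw{if} $P$.read$()=p$ \kw{then return} \win{} \kw{else return} \cont\\
G7\> $P$.write$(\bot)$\\
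G8\> \kw{if} $Z$.read$()=1$ \kw{then return} \lose{} \kw{else return} \cont
\end{tabbing}
\hrule
\caption{A gate, code for process $p$. Each process calls it at most once.}\label{fig:gate}
\end{figure}

\begin{lemma}\label{lem:gate}
A call of a gate takes at most six steps, and the following hold.
\begin{enumerate}[(a)]
\item If one call returns \win{}, then every other call that returns, returns \lose{}.
\item If the gate is called, then not all calls return \lose{}.
\item A call that is executed solo from start to finish does not return \cont{}.
\end{enumerate}
\end{lemma}

\begin{proof}
The step bound and (c) follow from the code.
For (b), a process that writes to $Z$ does not lose.
If no process writes to $Z$, then the first process to read $Y$ does not lose.

For (a), suppose that $p$ wins, and let $I$ be the interval between its steps in lines G1 and G6.
No process writes to $P$ during $I$.
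Let $q\neq p$ be a process that returns, but not in line G2.
Then $q$ executed line G1 before $I$, since after $I$ it would have found $Y=1$.
Its write to $Y$ follows $p$'s read of $Y$, because $p$ read 0.
So $q$ executes line G4 after $p$ has written to $P$, and it does not read its own identifier.
Its write in line G7 then occurs after the start of $I$, and hence after the end of $I$.
By then $Z=1$, so $q$ loses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\ceil{\log n}=a_1+\dots+a_L$ with positive integers $a_r\le\ceil{\ceil{\log n}/L}$.
Let $S_r$ be the sifter of Theorem~\ref{thm:sifter} with $b=a_r+1$, and let $G_1,\dots,G_{L-1}$ be gates.
Each process goes through the objects
\[
S_1,\ G_1,\ S_2,\ G_2,\ \dots,\ G_{L-1},\ S_L
\]
in this order.
It loses the election as soon as one of them returns \lose{}.
It wins the election if a gate or $S_L$ returns \win{}.
In all other cases it moves to the next object.
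The number of registers is
\[
\sum_{r=1}^{L}(a_r+4)+3(L-1)=\ceil{\log n}+7L-3,
\]
and each has $O(\log n)$ bits.

Suppose that $k\ge 1$ processes participate.
By Theorem~\ref{thm:sifter}, if $x\ge1$ processes call $S_r$, then at most $1+(x-1)/2^{a_r}$ of them win it.
By induction on $r$,
\begin{equation}\label{eq:chain}
\text{at most } 1+(k-1)/2^{a_1+\dots+a_r} \text{ processes win } S_r.
\end{equation}
In particular, at most one process wins $S_L$.
If some gate returns \win{}, then by Lemma~\ref{lem:gate}(a) it does so to only one process, and no process moves beyond that gate.
Hence at most one process wins the election.
In a complete execution, consider the last object of the chain that is called.
Not all of its callers lose, and none moves on, so one of them wins the election.

Finally, let a process run solo from any reachable configuration.
If it is inside a gate, it completes that gate.
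It then executes all or part of at most one sifter, followed by at most one whole gate, where it stops by Lemma~\ref{lem:gate}(c).
This takes $O(\max_r a_r)=O((\log n)/L)$ steps.
Applying Lemma~\ref{lem:door} to register $X$ of $S_1$ completes the proof.
\end{proof}

\section{Sifter Implementation}\label{sec:sifter}

We now prove Theorem~\ref{thm:sifter}.
The sifter is given in Figure~\ref{fig:sifter}.
It uses a turn register $X$, a \emph{ladder} $V[1],\dots,V[b]$, and two registers $D[0]$ and $D[1]$ for duels.

\begin{figure}[p]
\hrule\smallskip
\textbf{Shared registers,} all initially $\bot$:
\begin{itemize}
\item $X$ stores an identifier or an \emph{offer}. An offer is a triple $(p,c,q)$, where $p$ and $q$ are identifiers and $c$ is an integer. It is \emph{addressed} to $q$.
\item $V[1],\dots,V[b]$ each store an identifier or $\bot$.
\item $D[0]$ and $D[1]$ each store a pair $(o,s)$, where $o$ is an offer and $s\in\{\up,\down,\und\}$.
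\end{itemize}
\textbf{Notation:} $\look(o,i)$ reads $D[i]$ once. It returns $s$ if the value read is $(o,s)$ for the given offer $o$, and it returns \down{} otherwise.
The local function \pick{} returns \up{} or \down{}.
\begin{tabbing}
88\quad\=\qquad\=\qquad\=\qquad\=\kill
\compete\\
1\> $c:=0$\\
2\> \kw{repeat}\\
3\>\> $X$.write$(p)$\\
4\>\> read $V[1],\dots,V[b]$ in this order, stopping at the first value other than $\bot$\\
5\>\> \kw{if} line 4 found an identifier $q$, in $V[j]$, \kw{then}\\
6\>\>\> $c:=c+1$;\quad $o:=(p,c,q)$;\quad $i:=0$\\
7\>\>\> $X$.write$(o)$\\
8\>\>\> \kw{if} $V[j]$.read$()=q$ \kw{then return} \lose\\
9\>\> \kw{else}\\
10\>\>\> \kw{if} \climb{} \kw{then return} \win\\
11\>\>\> \kw{for} $j:=1$ \kw{to} $b$ \kw{do if} $V[j]$.read$()=p$ \kw{then} $V[j]$.write$(\bot)$\\
12\>\>\> $o:=X$.read$()$;\quad $i:=1$\\
13\>\>\> \kw{if} $o$ is not an offer addressed to $p$ \kw{then return} \lose\\
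14\> \kw{until} $\duel(o,i)=\false$\\
15\> \kw{return} \lose\\[1.5ex]
\climb\\
16\> \kw{for} $j:=1$ \kw{to} $b$ \kw{do}\\
17\>\> \kw{if} $X$.read$()\ne p$ \kw{then return} \false\\
18\>\> $V[j]$.write$(p)$\\
19\> \kw{return} $(X.\mathrm{read}()=p)$\\[1.5ex]
$\duel(o,i)$\\
20\> \kw{loop}\\
21\>\> $D[i]$.write$((o,\und))$\\
22\>\> \kw{if} $X$.read$()\ne o$ \kw{then return} \false\\
23\>\> $s:=\look(o,1-i)$\\
24\>\> $v:=\down$ if $s=\up$;\quad $v:=\up$ if $s=\down$;\quad $v:=\pick$ if $s=\und$\\
25\>\> $D[i]$.write$((o,v))$\\
26\>\> $s:=\look(o,1-i)$\\
27\>\> \kw{if} $X$.read$()\ne o$ \kw{then return} \false\\
28\>\> \kw{if} $s\ne v$ \kw{then return} $(v=\up)$
\end{tabbing}
\hrule
\caption{The sifter with parameter $b$, code for process $p$.}\label{fig:sifter}
\end{figure}

A process $p$ first writes its identifier to $X$ and inspects the ladder.
If the ladder is empty, $p$ writes its identifier to one level after another, and it wins if $X$ does not change in the meantime.
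If $X$ does change, $p$ stops climbing and erases those copies of its identifier that it still finds.

If $p$ finds an identifier $q$ on the ladder, it cannot wait for $q$ to erase it.
Nor can $p$ simply lose, since its own write to $X$ may be about to make $q$ lose.
Instead, $p$ writes to $X$ an offer that asks $q$ to continue in its place, and then reads the same level again.
If $q$ is still there, then $q$ either wins or reads $X$ later, and $p$ can safely lose.
Otherwise $p$ cannot tell whether $q$ will see the offer.
In that case $p$ enters a duel, which $q$ also enters if it does see the offer.
A process that wins a duel starts over.

In the deterministic algorithm, \pick{} always returns \up{}.
Everything in this section holds for arbitrary return values of \pick{}, which we will need in Section~\ref{sec:random}.

\subsection{Intuition for Correctness}

The last write to $X$ guarantees a winner.
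If it writes an identifier, its writer wins.
If it writes an offer, then either the addressee wins, or a duel takes place whose winner writes to $X$ again, which is impossible.

The bound on the number of winners has two parts.
The first is that $k$ processes start at most $2k$ climbs in total.
A process that has climbed can start over only by accepting an offer, and normally the process that made the offer then loses.
The exception is a duel that both sides win.
This can happen, because all duels use the same two registers, and a delayed write from an old duel can overwrite the current one.
But the process that performs the delayed write loses, so there are at most $k$ exceptions.

The second part is that each winner after the first requires $2^b$ climbs.
A winner leaves its identifier on every level, so every level must be erased by other processes before the next climb.
The adversary can prepare for this by delaying processes that are going to erase a level.
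To gain such a process for level $h$, it has to use up one for each level below $h$.
So an eraser for level $h$ costs $2^{h-1}$ climbs, and erasing a winner costs $2^b-1$ climbs.

\subsection{Notation and Terminology}

An \emph{attempt} is an iteration of the loop in lines 2--14, including the call of \duel{} at its end, if there is one.
An attempt is \emph{blocked} if it finds an identifier in line 4, and \emph{unblocked} if it reads $\bot$ from all $b$ levels.
An unblocked attempt that executes line 18 at least once is a \emph{climb}.
A write in line 11 is an \emph{erasure}.
A \emph{round} is an iteration of the loop in lines 20--28.

For now we treat the counter $c$ as unbounded; Lemma~\ref{lem:attempts} will bound it.
Each offer $o$ is then written to $X$ at most once.
The \emph{period} of $o$ is the interval during which $X=o$.
Periods of different offers are disjoint, and every call $\duel(o,i)$ is invoked after the period of $o$ has begun.
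There is at most one call $\duel(o,0)$, by the process that wrote $o$.
There is also at most one call $\duel(o,1)$, because after this call the addressee either loses or overwrites $X$.

A write in a call $\duel(o,i)$ is \emph{late} if it occurs after the period of $o$.
So during the period of $o$, every write to $D[i]$ either belongs to $\duel(o,i)$ or is late.

\subsection{Proof of Correctness}

\begin{lemma}\label{lem:solo}
A process that runs solo from any reachable configuration returns from \compete{} within $O(b)$ steps.
\end{lemma}

\begin{proof}
Line 24 always makes $v$ different from $s$.
In a round that is executed entirely solo, lines 23 and 26 obtain the same value, so the call of \duel{} returns in that round.
Hence the process finishes its current attempt within $O(b)$ steps.
If it starts another attempt, that one is executed entirely solo.
It ends with \lose{} in line 8 if it is blocked, and with \win{} in line 10 otherwise.
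\end{proof}

For the rest of this section, fix a complete execution with $k\ge1$ participants, of which $w$ win.
By Lemma~\ref{lem:solo}, every finite execution is a prefix of a complete one with the same participants.
The upper bounds proved below therefore hold for all executions.

\begin{observation}\label{obs:trace}
Suppose that $V[j]$ contains an identifier $q$ at some point, and let $\alpha$ be the attempt in which $q$ wrote it.
Then $\alpha$ either returns \win{} or executes line 12 after that point.
\end{observation}

\begin{proof}
If $\alpha$ does not return \win{}, then it executes line 11 and afterwards line 12.
In line 11, it either finds that its write to $V[j]$ has been overwritten, or overwrites it.
\end{proof}

In particular, an attempt erases $V[j]$ only if the same attempt has written its identifier to $V[j]$.
Next we establish the properties of duels.

\begin{lemma}\label{lem:late}
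There are at most $k-w$ late writes.
\end{lemma}

\begin{proof}
After a late write in $\duel(o,i)$, the writer reads $X$ in line 22 or 27 before it writes again or executes line 28.
It does not read $o$, so it loses without any further write.
\end{proof}

\begin{lemma}\label{lem:duel}
Let $o$ be an offer.
\begin{enumerate}[(a)]
\item If $\duel(o,0)$ and $\duel(o,1)$ both return \true{}, then a late write occurs during the period of $o$.
\item If $o$ is the last value written to $X$, and at least one of $\duel(o,0)$ and $\duel(o,1)$ is called, then one of these calls returns \true{}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both calls read $o$ in line 27 of their last round, so all their accesses to $D$ lie in the period of $o$.
The last write of each call has value $(o,\up)$.
Let $\duel(o,i)$ be the call whose last write comes second.
After that write it reads $D[1-i]$ and does not find $(o,\up)$.
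So the last write of $\duel(o,1-i)$ was overwritten during the period of $o$, necessarily by a late write.

(b) Suppose that each of these calls that is made returns \false{}.
Since $X$ keeps the value $o$, each returns in line 28, and its last write has value $(o,\down)$.
Among them, let $\duel(o,i)$ be the one whose last write is latest.
In line 26 it then obtains $s\ne\down$, so it reads $(o,\up)$ or $(o,\und)$ from $D[1-i]$.
Only $\duel(o,1-i)$ can have written that value.
But that call has already performed its last write, which replaced the value by $(o,\down)$.
This is a contradiction.
\end{proof}

Note that part (b) holds however many late writes occur.

\begin{lemma}\label{lem:winner}
At least one process wins.
\end{lemma}

\begin{proof}
Suppose that no process wins, and consider the last write to $X$.
Let $p$ be the process that performs it.
If it is in line 3, then this attempt of $p$ is unblocked, because otherwise $p$ would write to $X$ again in line 7.
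All reads of $X$ in \climb{} return $p$, so $p$ wins, a contradiction.

Hence the last write is in line 7, and writes an offer $o=(p,c,q)$.
If $p$ does not read $q$ in line 8, it calls $\duel(o,0)$.
If it does read $q$, then by Observation~\ref{obs:trace} process $q$ executes line 12 later, reads $o$, and calls $\duel(o,1)$.
By Lemma~\ref{lem:duel}(b), some call returns \true{}.
Its caller then writes to $X$ in line 3, which is again a contradiction.
\end{proof}

The next two lemmas bound the number of climbs from above and from below.

\begin{lemma}\label{lem:few}
There are at most $2k-w$ unblocked attempts.
\end{lemma}

\begin{proof}
Call an attempt \emph{final} if it is the last attempt of its process.
There are $k$ final attempts.
An unblocked attempt that is not final ends with a call $\duel(o,1)$ that returns \true{}.
Map it to the blocked attempt that wrote $o$.
This map is injective, because an attempt writes at most one offer and $\duel(o,1)$ is called at most once.

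If the attempt that wrote $o$ is not final, then $\duel(o,0)$ also returns \true{}.
By Lemma~\ref{lem:duel}(a), the period of $o$ then contains a late write.
Periods are disjoint, so by Lemma~\ref{lem:late} this happens for at most $k-w$ offers.
Hence the number of unblocked attempts is at most the number of final unblocked attempts, plus the number of final blocked attempts, plus $k-w$.
This sum is $2k-w$.
\end{proof}

\begin{lemma}\label{lem:many}
There are at least $2^b(w-1)+1$ climbs.
\end{lemma}

\begin{proof}
Let $\alpha_1,\dots,\alpha_N$ be the climbs, ordered by their writes in line 3, and let $p_t$ be the process that executes $\alpha_t$.
Every winning attempt is a climb, so $N\ge1$ by Lemma~\ref{lem:winner}.
Let $h_t\in\{1,\dots,b+1\}$ be the number of reads in lines 17 and 19 of $\alpha_t$ that return $p_t$.
If $h_t=b+1$, then $\alpha_t$ writes $p_t$ to all levels and wins.
Otherwise it writes $p_t$ to exactly $V[1],\dots,V[h_t]$.
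Let $r_{t,j}$ denote the read of $V[j]$ in line 4 of $\alpha_t$; this read returns $\bot$.

Only $p_t$ writes the value $p_t$ to $X$, and only in line 3.
So whenever $\alpha_t$ reads $p_t$ from $X$, the climb $\alpha_{t+1}$ has not yet started.
It follows that for $t<N$, the reads $r_{t,1},\dots,r_{t,b}$ and the writes of $p_t$ by $\alpha_t$ to the levels $j<h_t$ all precede $r_{t+1,1}$.

For $t<N$ and $1\le j\le b$, let $e_{t,j}\in\{0,1\}$ be the number of erasures of $V[j]$ that $\alpha_t$ performs, at any time.
Let $f_{t,j}$ be the number of erasures of $V[j]$, by any process, between $r_{t,j}$ and $r_{t+1,j}$.
Only climbs perform erasures, and $\alpha_N$ performs none before $r_{N,j}$.
Therefore $\sum_{t<N}f_{t,j}\le\sum_{t<N}e_{t,j}$ for each $j$, and so
\begin{equation}\label{eq:potential}
\sum_{t<N}\Delta_t\ \ge\ 0,\qquad\text{where}\quad \Delta_t=\sum_{j=1}^{b}2^{j-1}\,(e_{t,j}-f_{t,j}).
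\end{equation}

Fix $t<N$ and let $h=h_t$.
If $\alpha_t$ writes $p_t$ to $V[j]$ before $r_{t+1,j}$, then $f_{t,j}\ge1$, because this write follows $r_{t,j}$ and $r_{t+1,j}$ returns $\bot$.
In particular, $f_{t,j}\ge1$ for all $j<h$.
Moreover, $e_{t,j}=0$ for all $j>h$.
We distinguish three cases.

\emph{Case 1: $h=b+1$.}
Then $\alpha_t$ wins and performs no erasure.
Thus $\Delta_t\le-\sum_{j=1}^b2^{j-1}=1-2^b$.

\emph{Case 2: $h\le b$, and $\alpha_t$ writes $p_t$ to $V[h]$ before $r_{t+1,h}$.}
Then $f_{t,j}\ge1\ge e_{t,j}$ for all $j\le h$, so $\Delta_t\le0$.

\emph{Case 3: $h\le b$, and $\alpha_t$ writes $p_t$ to $V[h]$ after $r_{t+1,h}$.}
Let $j<h$.
Line 4 reads the levels in increasing order, so $r_{t+1,j}$ precedes $r_{t+1,h}$, and hence precedes line 11 of $\alpha_t$.
At $r_{t+1,j}$, the identifier that $\alpha_t$ wrote to $V[j]$ has already been overwritten.
So $\alpha_t$ does not find $p_t$ in $V[j]$ in line 11, and $e_{t,j}=0$.
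Thus $\Delta_t\le2^{h-1}-\sum_{j<h}2^{j-1}=1$.

In all cases $\Delta_t\le1$, and Case 1 applies to at least $w-1$ indices $t<N$.
Now~\eqref{eq:potential} gives $0\le(N-1)-2^b(w-1)$.
\end{proof}

It remains to bound the size of the registers.

\begin{lemma}\label{lem:attempts}
Each process makes at most $2k(b+1)+1$ attempts.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:few}, there are at most $2k$ unblocked attempts, and hence at most $2kb$ writes in line 18.
Consider a blocked attempt of process $p$ that is not its last attempt.
In line 4 it reads the value of one of these writes, and in line 8 it finds that this write has been overwritten.
So no later attempt of $p$ reads from the same write, and $p$ makes at most $2kb$ such attempts.
Adding its unblocked attempts and its last attempt gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sifter}]
The algorithm uses $b+3$ registers.
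Lemma~\ref{lem:solo} gives obstruction-freedom and the solo step complexity, and by Lemma~\ref{lem:winner} not all participants lose.
Every climb is unblocked, so Lemmas~\ref{lem:few} and~\ref{lem:many} yield $2^b(w-1)+1\le2k-w$.
Equivalently,
\[
w\ \le\ 1+\frac{2(k-1)}{2^b+1}.
\]
By Lemma~\ref{lem:attempts}, the counter $c$ never exceeds $2n(b+1)+1$.
Every register holds at most two identifiers, one counter value and $O(1)$ further bits, so $3\log n+\log b+O(1)$ bits suffice.
\end{proof}

\section{Randomized Wait-Freedom Against the Strong Adversary}\label{sec:random}

In this section \pick{} is a fair coin flip, performed as part of the step that reads $D[1-i]$ in line 23.
The results of Sections~\ref{sec:tas} and~\ref{sec:sifter} hold for every outcome of the coins, so only the number of steps has to be analyzed.
Lemma~\ref{lem:attempts} bounds the number of attempts in the worst case.
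What remains is the number of rounds in duels, taking into account the interference of late writes.

\begin{lemma}\label{lem:expected}
If a strong adaptive adversary lets at most $k$ processes call the randomized sifter, then each of them takes $O(kb^2)$ steps in it in expectation.
\end{lemma}

\begin{proof}
Call a round \emph{repeated} if it is completed without the call of \duel{} returning.
A repeated round of $\duel(o,i)$ lies within the period of $o$.
A call is \emph{committed} if it has computed $v$ in its current round, but has not yet executed line 25 of that round.
A coin flip in $\duel(o,i)$ is \emph{critical} if, just before the step that contains it,
\[
X=o,\qquad D[0]=D[1]=(o,\und),\qquad\text{and $\duel(o,1-i)$ is committed.}
\]
A critical flip is \emph{lucky} if its outcome differs from the value $v$ of the other call.
Given the execution before it, a critical flip is lucky with probability $1/2$.

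Fix a process $p$.
We count only those flips for which $p$ executes one of the two calls $\duel(o,0)$ and $\duel(o,1)$.

\medskip\noindent
\emph{Claim 1: For all but at most $2k$ repeated rounds of $p$, a critical flip occurs during the round.}

Let $A$ be a repeated round of a call $\duel(o,i)$ by $p$, and let $v$ be the value computed in it.
Suppose first that no late write occurs during $A$.
Process $p$ obtains a value other than $v$ in line 23 and obtains $v$ in line 26.
So between these two reads, $\duel(o,1-i)$ writes $(o,v)$ in line 25 of some round $B$.
Let $B'$ be the interval from line 21 to line 25 of $B$, and suppose that no late write occurs during $B'$ either.
Consider which of the two rounds executes line 23 second.

If it is $A$, then at that moment $B$ is between lines 23 and 25.
So $\duel(o,1-i)$ is committed, both registers contain $(o,\und)$, and $p$ performs a critical flip.

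If it is $B$, then at that moment $A$ is between lines 23 and 26.
Round $A$ cannot have executed line 25 yet, since $B$ would then read $(o,v)$ and compute the opposite of $v$.
So $\duel(o,i)$ is committed, both registers contain $(o,\und)$, and $B$ performs a critical flip during $A$.

The rounds $A$ are pairwise disjoint intervals.
So are the intervals $B'$ that belong to different rounds $A$: each lies in the period of its offer, and for the same offer they are parts of different rounds of one call.
Hence each late write violates our two assumptions for at most two rounds $A$.
The claim follows from Lemma~\ref{lem:late}.

\medskip\noindent
\emph{Claim 2: Between a lucky flip and any later critical flip for the same offer $o$, a late write occurs.}

Suppose not.
Both flips lie in the period of $o$, so between them only the two calls for $o$ write to $D$.
Just after the lucky flip, both registers contain $(o,\und)$, and the two calls are committed to opposite values.
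Refer to the rounds they are in at that moment as their current rounds.
The later flip belongs to a new round, so at least one current round is repeated before it.
Among the current rounds that are repeated before that flip, take the one that executes line 26 first, and let $v$ be its value.
When it executes line 26, the other call has not begun a new round.
So the register it reads contains $(o,\und)$ or $(o,v')$ with $v'\ne v$.
Then $s\ne v$, and the round is not repeated.
This contradiction proves the claim.

\medskip
Process $p$ calls \duel{} at most once per attempt.
By Claim 2 and Lemmas~\ref{lem:late} and~\ref{lem:attempts}, the number of lucky flips is therefore at most $M=2k(b+1)+1+k$ in every execution.
For each $t$, the probability that step $t$ contains a critical flip is twice the probability that it contains a lucky flip.
Summing over $t$ shows that the expected number of critical flips is at most $2M$.
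By Claim 1, the expected number of repeated rounds of $p$ is at most $2M+2k=O(kb)$.
A round has at most six steps.
Apart from its repeated rounds, $p$ takes $O(b)$ steps in each of its $O(kb)$ attempts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Use the construction of Section~\ref{sec:tas} with randomized sifters.
By~\eqref{eq:chain}, at most $1+(k-1)/2^{r-1}$ processes call $S_r$ in any execution, and these bounds sum to at most $L+2k$.
Each sifter has parameter $b=O((\log n)/L)$.
By Lemma~\ref{lem:expected}, a process takes $O\big((k+L)((\log n)/L)^2\big)$ expected steps in all sifters together.
The gates and the doorway add $O(L)$ steps.
Every reachable configuration is reached with positive probability under some adversary, so the expected number of steps is also finite from every reachable configuration.
\end{proof}

\section{Lower Bound on the Number of Registers}\label{sec:lower}

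This section proves Theorem~\ref{thm:lower}, following the covering arguments of~\cite{SP89,GW12}.
Consider a weak leader election protocol for $n\ge2$ processes that uses $m$ registers.
The only progress property we use is that, from every reachable configuration, every process has some finite solo run in which it returns.

A partition of the processes into \emph{groups} is \emph{separated} in an execution if no process reads a register whose most recent write was by a member of another group.
In that case, the steps of any union of groups form an execution by themselves.

For $j=n,n-1,\dots,1$ we construct an execution $E_j$ and a partition into $M_j$ groups that is separated in $E_j$.
Each group has one \emph{representative}, which covers a register at the end of $E_j$, and the following hold:
\begin{enumerate}[(i)]
\item no register is covered by more than $j$ representatives; and
\item every register that is written in $E_j$ is covered by exactly $j$ representatives.
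\end{enumerate}

A process that returns in a solo run from the initial configuration wins.
It must write during that run, since otherwise a second process could run solo afterwards and win as well.
To obtain $E_n$, let each process in turn follow such a run until it is about to write for the first time.
Each process is its own group, so $M_n=n$.

Suppose that $E_j$ has been constructed and $j\ge2$.
Let $S$ be the set of registers covered by exactly $j$ representatives, and let $T\supseteq S$ be the set of those covered by at least $j-1$.
If $S$ is empty, then no register has been written, and we keep the execution, the groups and the representatives.

Otherwise, choose one representative covering each register of $S$, and let $G$ be the union of their groups.
Since $j\ge 2$, we can choose one further representative covering each register of $T$.
Let $G'$ be the union of their groups; it is disjoint from $G$.
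Let the representatives in $G$ perform their writes, and then run the members of $G$ solo, one after another, until all have returned.
By (ii), these processes read no value written outside $G$, so one of them wins.

Some member of $G$ must write to a register outside $T$ during this run.
If none did, the representatives in $G'$ could then overwrite all of $T$, and running $G'$ to completion would produce a second winner in the same way.
Let $E_{j-1}$ end just before the first write outside $T$.
Merge $G$ into one group, whose representative is the process about to perform that write.
The new partition is separated.
Each register in $T$ is now covered by exactly $j-1$ representatives, and each other register by at most $j-1$.
Only registers in $T$ have been written.
So (i) and (ii) hold for $j-1$, and $M_{j-1}=M_j-|S|+1$.

We now show by downward induction on $j$ that
\[
M_j\ \ge\ g_j:=\min_{i\in\{0,1,2,\dots\}}\Big(ij+\frac{n}{2^i}\Big).
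\]
For $j=n$ this follows by taking $i=0$.
Suppose that it holds for some $j\ge2$, and let $i$ attain the minimum in $g_j$.
Comparing $i$ with $i+1$ shows that $n/2^{i+1}\le j$.
If $|S|\le i+1$, which includes the case that $S$ is empty, then
\[
M_{j-1}\ \ge\ M_j-i\ \ge\ i(j-1)+\frac{n}{2^i}\ \ge\ g_{j-1}.
\]
If $|S|\ge i+2$, we use $M_j\ge|S|\cdot j$ to obtain
\[
M_{j-1}\ \ge\ |S|(j-1)+1\ \ge\ (i+1)(j-1)+j\ \ge\ (i+1)(j-1)+\frac{n}{2^{i+1}}\ \ge\ g_{j-1}.
\]

At the end of $E_1$, the representatives cover distinct registers.
Hence $m\ge M_1\ge i+n/2^i$ for some integer $i\ge0$.
Then $m-i$ is a positive integer, so $m-i\le2^{m-i-1}$, and therefore $n\le2^i(m-i)\le2^{m-1}$.
Thus $m\ge\ceil{\log n}+1$, which proves Theorem~\ref{thm:lower}.

\begin{thebibliography}{99}

\bibitem{AGTV92}
Y.~Afek, E.~Gafni, J.~Tromp, and P.~M.~B. Vit\'anyi.
Wait-free test-and-set.
In \emph{Proc.\ 6th WDAG}, pages 85--94, 1992.

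\bibitem{AAGGG10}
D.~Alistarh, H.~Attiya, S.~Gilbert, A.~Giurgiu, and R.~Guerraoui.
Fast randomized test-and-set and renaming.
In \emph{Proc.\ 24th DISC}, pages 94--108, 2010.

\bibitem{AE26}
D.~Alistarh and F.~Ellen.
An obstruction-free implementation of test-and-set from registers with constant solo step complexity.
arXiv:2612.04240, 2026.

\bibitem{AEF25}
D.~Alistarh, F.~Ellen, and A.~Fedorov.
An almost-logarithmic lower bound for leader election with bounded value contention.
In \emph{Proc.\ 39th DISC}, pages 3:1--3:16, 2025.

\bibitem{GHHW13}
G.~Giakkoupis, M.~Helmi, L.~Higham, and P.~Woelfel.
An $O(\sqrt n)$ space bound for obstruction-free leader election.
In \emph{Proc.\ 27th DISC}, pages 46--60, 2013.

\bibitem{GHHW15}
G.~Giakkoupis, M.~Helmi, L.~Higham, and P.~Woelfel.
Test-and-set in optimal space.
In \emph{Proc.\ 47th STOC}, pages 615--623, 2015.

\bibitem{GHHW16}
G.~Giakkoupis, M.~Helmi, L.~Higham, and P.~Woelfel.
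Deterministic and fast randomized test-and-set in optimal space.
arXiv:1608.06033, 2016.

\bibitem{GW12}
G.~Giakkoupis and P.~Woelfel.
On the time and space complexity of randomized test-and-set.
In \emph{Proc.\ 31st PODC}, pages 19--28, 2012.

\bibitem{GW19}
G.~Giakkoupis and P.~Woelfel.
Efficient randomized test-and-set implementations.
\emph{Distributed Computing}, 32(6):565--586, 2019. arXiv:1902.04002.

\bibitem{GHW10}
W.~Golab, D.~Hendler, and P.~Woelfel.
An $O(1)$ RMRs leader election algorithm.
\emph{SIAM Journal on Computing}, 39(7):2726--2760, 2010.

\bibitem{Her91}
M.~Herlihy.
Wait-free synchronization.
\emph{ACM Transactions on Programming Languages and Systems}, 13(1):124--149, 1991.

\bibitem{HLM03}
M.~Herlihy, V.~Luchangco, and M.~Moir.
Obstruction-free synchronization: Double-ended queues as an example.
In \emph{Proc.\ 23rd ICDCS}, pages 522--529, 2003.

\bibitem{HW90}
M.~Herlihy and J.~M. Wing.
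Linearizability: A correctness condition for concurrent objects.
\emph{ACM Transactions on Programming Languages and Systems}, 12(3):463--492, 1990.

\bibitem{Lam87}
L.~Lamport.
A fast mutual exclusion algorithm.
\emph{ACM Transactions on Computer Systems}, 5(1):1--11, 1987.

\bibitem{MA95}
M.~Moir and J.~H. Anderson.
Wait-free algorithms for fast, long-lived renaming.
\emph{Science of Computer Programming}, 25(1):1--39, 1995.

\bibitem{SP89}
E.~Styer and G.~L. Peterson.
Tight bounds for shared memory symmetric mutual exclusion problems.
In \emph{Proc.\ 8th PODC}, pages 177--191, 1989.

\bibitem{TV02}
J.~Tromp and P.~M.~B. Vit\'anyi.
Randomized two-process wait-free test-and-set.
\emph{Distributed Computing}, 15(3):127--135, 2002.

\end{thebibliography}

\end{document}
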